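# Non-uniqueness of dual solutions for stochastic differential games

Claude

*Autonomous unpublished manuscript*

### with a corrected characterization of the value in pathwise strategies

**Abstract.** Cardaliaguet and Rainer introduced pathwise strategies to repair their theorem that a stochastic differential game with asymmetric information has a value, which is the unique dual solution of the Isaacs equation. We show that the uniqueness statement is false. We work under Isaacs' condition, with bounded Lipschitz terminal costs and time-independent coefficients. When some player has at least two types, uniqueness holds for all costs if and only if the Hamiltonian does not depend on the Hessian. With nondegenerate noise, it holds if and only if the costs all coincide up to constants. We then prove that the game in pathwise strategies does have a value, characterized by stronger dual inequalities.

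## 1. Introduction.

This note concerns zero-sum stochastic differential games with terminal cost $g_{ij}(X_T)$, where the indices $i$ and $j$ are drawn independently with laws $p$ and $q$. Player I minimizes and is told $i$. Player II maximizes and is told $j$.

The model comes from the repeated games of Aumann and Maschler [1], where De Meyer [8] showed the usefulness of Fenchel conjugates in $p$ and $q$. For deterministic differential games, Cardaliaguet [2] proved that the value is the only *dual solution* of the Isaacs equation. This means that it is convex in $p$, concave in $q$, and that each of its two conjugates satisfies one viscosity inequality. Cardaliaguet and Rainer [5] stated the same result for stochastic games. In the erratum [6] they replaced the strategies of [5], which observe the state, by pathwise strategies, which observe the Brownian path and the opponent's control. They left the analytic part of [5] unchanged.

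In the dynamic programming argument of [6], the new observations serve only to recompute the state. Can inequalities which use so little of what the players see determine the value?

They cannot, even without controls. Take $X_T=x+W_{T-t}$ in dimension one, a single $j$, and $g_1=\tanh$, $g_2=0$. The value is $p_1E[\tanh X_T]$. Now set
$$w(t,x,p)=\min E[g_\iota(X_T)],$$
where the index $\iota$ has law $p$ and may be correlated with $W$ in any way. Then
$$\min_p\{w-\langle p,\hat p\rangle\}=E\big[\min_i(g_i(X_T)-\hat p_i)\big]$$
solves the heat equation. Moreover $w(\cdot,\cdot,p)$ is a supremum of solutions, hence a subsolution. So $w$ has the properties (i)–(iv) listed in the introduction of [5]. But at $x=0$ and $p=(\frac12,\frac12)$ the value is $0$, while $w<0$ for $t<T$. Formally, the reason is that minimizing over $p$ turns the Hessian $w_{xx}$ into the smaller matrix $w_{xx}-w_{xp}w_{pp}^{-1}w_{px}$.

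Our purpose is to find the exact extent of this failure, for terminal costs and time-independent coefficients. We construct the smallest and the largest dual solutions and bound their distance by the size of the noise. On the edges of the simplex we compute the leading term of the smallest one as $t\to T$, at points where the costs are differentiable. It involves the Gaussian function found by Mertens and Zamir [12] in repeated games. We then obtain the two uniqueness criteria stated in the abstract.

Since [5] derives the existence of the value from a comparison principle for dual solutions, that existence needs another proof. Later work such as [10] relies on it. We give a proof in which Player II uses her pathwise observations to move $\hat p$ along a martingale, much as continuation payoffs move in Sannikov's games [14]. The resulting inequalities are modelled on Cardaliaguet's double obstacle problem [3], whose comparison argument we adapt.

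Section 2 describes the set of dual solutions and does not use pathwise strategies. Section 3 treats the game and ends with the changes required in [5].

## 2. Dual solutions revisited.

Fix $T>0$ and compact subsets $U,V$ of finite dimensional spaces. The state satisfies
$$dX_s=f(X_s,u_s,v_s)\,ds+\sigma(X_s,u_s,v_s)\,dW_s,\qquad X_t=x\in\mathbb R^N,$$
where $f$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(u,v)$. We always assume Isaacs' condition: the minimum and the maximum commute in
$$H(x,\xi,A)=\min_{u\in U}\max_{v\in V}\Big\{\langle f(x,u,v),\xi\rangle+\tfrac12\operatorname{tr}\big(\sigma\sigma^*(x,u,v)A\big)\Big\}.$$
Sub- and supersolutions are understood in the viscosity sense for
$$z_t+H(x,Dz,D^2z)=0. \tag{1}$$
For a supersolution, $\varphi_t+H\le0$ wherever a test function $\varphi$ touches from below. Let $\Lambda$ be the least constant such that $|H(x,\xi,A)-H(x,\xi,A')|\le\Lambda|A-A'|$, in operator norm. Thus $\Lambda=0$ means that (1) is of first order. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

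For $\psi$ bounded and Lipschitz, let $S_h\psi$ be the value of the game of duration $h\le T$ with complete information and terminal cost $\psi$. We use the following standard facts [9, 7].

**(S1)** $(S_h)$ is a monotone semigroup which commutes with the addition of constants and with bounded, locally uniform limits. Moreover $\operatorname{Lip}(S_h\psi)\le e^{Ch}\operatorname{Lip}\psi$ and $|S_h\psi-\psi|\le C\sqrt h\operatorname{Lip}\psi$.

**(S2)** If $z$ is a continuous supersolution on $[t,s]\times\mathbb R^N$, bounded below, with $z(s)\ge\psi$, then $z(t)\ge S_{s-t}\psi$. Conversely, a bounded continuous $z$, Lipschitz in $x$, such that $z(t)\ge S_{s-t}z(s)$ for all $t<s$, is a supersolution. The symmetric statements hold for subsolutions.

The costs $g_{ij}$, $i\le I$, $j\le J$, are bounded and Lipschitz. For $p,q$ in the simplices $\Delta(I),\Delta(J)$ we set $g(x,p,q)=\sum p_iq_jg_{ij}(x)$. Let $\mathcal C$ be the set of bounded functions $w(t,x,p,q)$ which are Lipschitz in $(x,p,q)$, $\frac12$-Hölder in $t\in[0,T]$, convex in $p$, concave in $q$, and equal to $g$ at time $T$. For $\hat p\in\mathbb R^I$ and $\hat q\in\mathbb R^J$, put
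$$m_{\hat p}w=\min_{p\in\Delta(I)}\{w-\langle p,\hat p\rangle\},\qquad n_{\hat q}w=\max_{q\in\Delta(J)}\{w-\langle q,\hat q\rangle\}.$$
These are the opposites of the conjugates $w^*$ and $w^\sharp$ of [5].

**Definition 2.1.** *A function $w\in\mathcal C$ is a dual supersolution if $m_{\hat p}w(\cdot,\cdot,q)$ is a supersolution for all $(\hat p,q)$. It is a dual subsolution if $n_{\hat q}w(\cdot,\cdot,p)$ is a subsolution for all $(p,\hat q)$. It is a dual solution if it is both.*

We also need barriers outside $\mathcal C$. Let $\Delta'$ be a face of $\Delta(I)$, and define $m'_{\hat p}$ by minimizing over $\Delta'$ only. An *upper barrier* is a function $w^+$ on $[t_0,T]\times\mathbb R^N\times\Delta'\times\Delta(J)$ such that:

- $w^+$ is continuous in $(t,x,p)$, concave in $q$ and bounded below;
- $w^+(T)\ge g$;
- every $m'_{\hat p}w^+(\cdot,\cdot,q)$ is a supersolution.

Exchanging the players turns $w$ into $-w$, $p$ into $q$, and $H$ into $-H(x,-\xi,-A)$. This defines *lower barriers*, and it is what we mean below by symmetry.

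**Proposition 2.2.** *There is a dual solution $\underline w$ lying below every upper barrier, and a dual solution $\overline w$ lying above every lower barrier. In particular, they are the smallest and the largest dual solutions.*

*Proof.* We construct $\underline w$ by a splitting scheme in the spirit of [4]. For $\psi(x,p,q)$ bounded, Lipschitz, convex in $p$ and concave in $q$, set
$$R_h\psi=\sup_{\hat p}\big\{\langle p,\hat p\rangle+S_hm_{\hat p}\psi\big\},\qquad Q_h\psi=\operatorname{Cav}_qR_h\psi,$$
where $\operatorname{Cav}_q$ is the concave envelope in $q$. The operator $Q_h$ is monotone, and $Q_h\psi$ is convex in $p$. For $\chi$ concave in $q$,
$$\chi\ge Q_h\psi\iff m_{\hat p}\chi\ge S_hm_{\hat p}\psi\ \text{ for all }\hat p. \tag{2}$$
We have $\inf\psi\le R_h\psi\le S_h\psi$. Since $\operatorname{Cav}_q$ does not change $n_{\hat q}$, it follows that
$$n_{\hat q}Q_h\psi\le S_hn_{\hat q}\psi. \tag{3}$$

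The operator $Q_h$ multiplies the Lipschitz constant in $x$ by at most $e^{Ch}$. Suppose that moving a mass $\epsilon$ between two coordinates of $p$, or of $q$, changes $\psi$ by at most $K\epsilon$. We check that $Q_h\psi$ has the same property.

For $p$, raise to $\max_k\hat p_k-K$ every coordinate of $\hat p$ below that level. This does not change $m_{\hat p}\psi$, because some minimizer for the new vector gives no mass to the raised coordinates. So the supremum defining $R_h\psi$ can be restricted to vectors of oscillation at most $K$, which proves the property.

For $q$, the property clearly passes to $R_h\psi$. It passes to the concave envelope by a known argument (see [11]). If $q=\sum\lambda_kq^k$ and a mass $\epsilon$ leaves coordinate $l$, move the mass $\epsilon q^k_l/q_l$ in each $q^k$.

For a partition $\pi=\{t=t_0<\dots<t_n=T\}$, let $Q_\pi=Q_{t_1-t_0}\cdots Q_{t_n-t_{n-1}}$. Define
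$$\underline w(t)=\sup_\pi Q_\pi g,\qquad \underline w(T)=g.$$
By (2), $Q_hQ_{h'}\ge Q_{h+h'}$, so $Q_\pi g$ increases under refinement. These functions are uniformly bounded and Lipschitz. They therefore converge locally uniformly to $\underline w(t)$, which is Lipschitz, convex in $p$ and concave in $q$.

Let $t<s$. We iterate (2) and (3) along partitions containing $s$ and pass to the limit:
$$m_{\hat p}\underline w(t)\ge S_{s-t}m_{\hat p}\underline w(s),\qquad n_{\hat q}\underline w(t)\le S_{s-t}n_{\hat q}\underline w(s).$$
By (S1) and Fenchel duality, the first inequality gives $\underline w(t)\ge\underline w(s)-C\sqrt{s-t}$ and the second gives $\underline w(t)\le\underline w(s)+C\sqrt{s-t}$. Hence $\underline w\in\mathcal C$, and it is a dual solution by (S2).

Finally let $w^+$ be an upper barrier, and suppose $\psi\le w^+(s)$ on $\Delta'$. Then $m_{\hat p}\psi\le m'_{\hat p}w^+(s)$, so $S_{s-t}m_{\hat p}\psi\le m'_{\hat p}w^+(t)$ by (S2). Thus $Q_{s-t}\psi\le w^+(t)$ on $\Delta'$. Induction along $\pi$ gives $\underline w\le w^+$. ∎

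The first order argument of [2] still bounds the distance between the two.

**Proposition 2.3.** *We have $\overline w-\underline w\le C\sqrt{\Lambda(T-t)}$, where $C$ depends only on $T$ and on the Lipschitz constants of the data.*

*Proof.* Let $L$ be a Lipschitz constant in $x$ for both functions. For positive $a,b,\epsilon,\lambda,\mu$, maximize
$$\overline w(t,x,p,q)-\underline w(t',x',p,q)-\frac a2|x-x'|^2-\frac{|t-t'|^2}{2\epsilon}-b(T-t)-\frac\lambda t-\mu\langle x\rangle .$$
At a maximum point, $\xi=a(x-x')$ satisfies $|\xi|\le L$, and $t,t'>0$ if $\epsilon$ is small.

Suppose that $t,t'<T$. At the maximum point, take a subgradient $\hat p$ of $\overline w$ in $p$ and a supergradient $\hat q$ of $\underline w$ in $q$. The penalization then provides test functions for $m_{\hat p}\underline w$ at $(t',x')$ and for $n_{\hat q}\overline w$ at $(t,x)$. Subtracting the two inequalities gives
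$$b\le H(x,\xi,a\,\mathrm{Id})-H(x',\xi,-a\,\mathrm{Id})+O(\mu)\le2\Lambda a+CL^2/a+O(\mu).$$

So if $b>2\Lambda a+CL^2/a$ and $\mu$ is small, one of $t,t'$ equals $T$. The maximum is then at most $L^2/(2a)+o(1)$ as $\epsilon\to0$. Letting $\lambda,\mu\to0$, we get
$$\overline w-\underline w\le L^2/(2a)+(2\Lambda a+CL^2/a)(T-t).$$
It remains to optimize in $a$. ∎

The next result shows that the order $\sqrt{T-t}$ is attained. Let $\Phi$ be the standard normal distribution function, and set $\mathcal N(r)=\Phi'(\Phi^{-1}(r))$, with $\mathcal N(0)=\mathcal N(1)=0$. We write $\operatorname{Vex}$ for the convex envelope on $\Delta(J)$.

**Proposition 2.4.** *Let all the $g_{ij}$ be differentiable at $x_0$. Fix $i\ne k$ and set*
$$\zeta(q)=\sum_jq_jD(g_{ij}-g_{kj})(x_0),\qquad \nu(q)=\max_u\min_v|\sigma^*(x_0,u,v)\zeta(q)|.$$
*If $p_i=r$ and $p_k=1-r$, then, for every $q$, as $t\to T$,*
$$\underline w(t,x_0,p,q)=g(x_0,p,q)-\mathcal N(r)\operatorname{Vex}\nu(q)\,\sqrt{T-t}+o(\sqrt{T-t}), \tag{4}$$
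$$\overline w(t,x_0,p,q)\ge g(x_0,p,q)-o(\sqrt{T-t}). \tag{5}$$

*Proof.* Let $\Delta'$ be the edge joining the vertices $i$ and $k$. Put $\tau=T-t$, $y=x-x_0$, and
$$G(x,p,q)=g(x_0,p,q)+\langle D_xg(x_0,p,q),y\rangle .$$
Fix $\epsilon\in(0,1)$ and $\tau_0\le\epsilon^4$. With $\nu_+=\operatorname{Vex}\nu$ and $\nu_-=\nu$, define for $\tau\le\tau_0$
$$w^\pm=G-\mathcal N(r)\sqrt{s_\pm}\pm\mathcal E,\qquad s_\pm=\nu_\pm(q)^2\tau+\epsilon^2\tau_0,\qquad \mathcal E=2\epsilon\, e^{K\tau/\tau_0}\,\frac{\tau_0+|y|^2}{\sqrt{\tau_0}},$$
where $K$ is chosen below. Since $|g-G|\le\epsilon|y|+C_\epsilon|y|^2$, we have $|g-G|\le\mathcal E/2$ once $\tau_0$ is small. Hence $w^-\le g\le w^+$ at time $T$. The function $w^+$ is bounded below and concave in $q$. The function $w^-$ is bounded above and convex in $r$.

For a standard Gaussian variable $Z$ and $s>0$, let
$$\gamma(s,a)=E[\min(a+\sqrt sZ,0)]=\min_{0\le r\le1}\{ra-\sqrt s\,\mathcal N(r)\}.$$
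Then $\gamma_s=\gamma_{aa}/2$, $0\le\gamma_a\le1$ and $-s^{-1/2}\le\gamma_{aa}\le0$. For fixed $(\hat p,q)$,
$$z^\pm:=m'_{\hat p}w^\pm=\ell(y)+\gamma\big(s_\pm,a_0+\langle\zeta(q),y\rangle\big)\pm\mathcal E,$$
where $a_0$ is a constant and $\ell$ is affine, with slope bounded independently of $(\hat p,q)$. Since $\gamma_{aa}\le0$, we have $H(x_0,0,\gamma_{aa}\,\zeta\otimes\zeta)=\nu^2\gamma_{aa}/2$. Therefore
$$z^\pm_t+H(x,Dz^\pm,D^2z^\pm)=\tfrac12(\nu^2-\nu_\pm^2)\gamma_{aa}\mp\frac{K\mathcal E}{\tau_0}+\rho,$$
where
$$|\rho|\le C\Big(1+\frac{|y|}{\epsilon\sqrt{\tau_0}}+|D\mathcal E|+|D^2\mathcal E|\Big)\le\frac{4C\mathcal E}{\tau_0}.$$
The last inequality uses $\sqrt{\tau_0}\le\epsilon^2$. Take $K=4C$, which is independent of $\epsilon$ and $\tau_0$. Then $z^+$ is a supersolution and $z^-$ is a subsolution. In particular $w^+$ is an upper barrier, so $\underline w\le w^+$ on $\Delta'$.

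As $\underline w$ is Lipschitz in $p$, we have $m'_{\hat p}\underline w=m_{\hat p}\underline w$ once the coordinates of $\hat p$ other than $i,k$ are negative enough. So $m'_{\hat p}\underline w$ is a supersolution, and it lies above $z^-$ by (S2). Fenchel duality gives $\underline w\ge w^-$ on $\Delta'$.

At $\tau=\tau_0$ and $y=0$ we obtain, for all $q$,
$$-\mathcal N(r)\nu(q)-C\epsilon\le\frac{\underline w-g}{\sqrt{\tau_0}}\le-\mathcal N(r)\operatorname{Vex}\nu(q)+C\epsilon .$$
The middle term is concave in $q$, so $\nu$ can be replaced by $\operatorname{Vex}\nu$ on the left. This proves (4).

The same computation without $\gamma$ shows that $G-\mathcal E$ is a subsolution for every $(p,q)$. It is affine in $p$, so it is a lower barrier. This proves (5). ∎

We can now decide when dual solutions are unique.

**Theorem 2.5.** *Fix $I,J$ with $IJ\ge2$.*

*(a) The dual solution is unique for every choice of the costs $g_{ij}$ if and only if $H(x,\xi,A)$ does not depend on $A$.*

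*(b) Assume that $\sigma\sigma^*$ is everywhere positive definite. For given costs, the dual solution is unique if and only if $g_{ij}=g_0+c_{ij}$ for some function $g_0$ and some constants $c_{ij}$.*

*Proof.* (b) Let $g_{ij}=g_0+c_{ij}$ and $c(p,q)=\sum p_iq_jc_{ij}$. By (S2), any dual solution $w$ satisfies
$$m_{\hat p}w(t)\ge S_{T-t}g_0+m_{\hat p}c,\qquad n_{\hat q}w(t)\le S_{T-t}g_0+n_{\hat q}c.$$
Hence $w(t)=S_{T-t}g_0+c$.

If the costs are not of this form, we may assume by symmetry that some $g_{ij}-g_{kj}$ is not constant. By Rademacher's theorem, its gradient is nonzero at a point $x_0$ where all the costs are differentiable. At the $j$-th vertex $q$ of $\Delta(J)$ we have $\operatorname{Vex}\nu(q)=\nu(q)>0$. So $\underline w\ne\overline w$ by (4) and (5).

(a) If $\Lambda=0$, Proposition 2.3 gives uniqueness. Suppose $\Lambda>0$ and, by symmetry, $I\ge2$. Any two symmetric matrices differ by a finite sum of terms $\pm\zeta\otimes\zeta$, and $H$ is nondecreasing in $A$. So there are $x_0,\xi,A,\zeta$ with
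$$\kappa':=H(x_0,\xi,A-\zeta\otimes\zeta)<\kappa:=H(x_0,\xi,A).$$
Let $\eta=(\kappa-\kappa')/4$. Choose smooth compactly supported functions $g_0,\ell$ with $Dg_0(x_0)=\xi$, $D^2g_0(x_0)=A$, and $\ell(x)=\langle\zeta,x-x_0\rangle$ near $x_0$. Set $g_{1j}=g_0+\epsilon\ell$ and $g_{ij}=g_0$ for $i\ge2$. Thus $g=g_0+r\epsilon\ell$, where $r=p_1$.

Fix $\epsilon>0$ and an open ball $O$ around $x_0$, both so small that $\ell$ is affine on $O$ and that, for $x\in O$ and $r\in[0,1]$,
$$|H(x,Dg,D^2g)-\kappa|\le\eta/2,\qquad |H(x,Dg,D^2g-\zeta\otimes\zeta)-\kappa'|\le\eta/2 .$$
Let $\theta\ge0$ be smooth, with $\theta(x_0)=0$ and $\theta=1$ outside $O$. For $\tau=T-t\le\tau_0$, put
$$w^-=g+\tau\,[\kappa-\eta-K\theta(x)],$$
$$w^+=g+\tau\,\big[\kappa'+\eta+4(\kappa-\kappa')(r-\tfrac12)^2+K\theta(x)\big].$$
Take $K$ large. Then take $\tau_0\le\epsilon^2/(8(\kappa-\kappa'))$ so small that the derivatives of $K\tau\theta$ change $H$ by at most $\eta/2$.

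For each $r$, the function $w^-$ is a classical subsolution, so $w^-$ is a lower barrier. For fixed $r$, the function $w^+$ satisfies the supersolution inequality when $x\notin O$, and also when $r\in\{0,1\}$.

Let $\Delta'$ be the edge joining the vertices $1$ and $2$, and let $z=m'_{\hat p}w^+$. A test function touching $z$ from below also touches $w^+-\langle p,\hat p\rangle$ at the minimizing $p$. So only points where $x\in O$ and the minimizer $r$ lies in $(0,1)$ remain to be checked. Near such a point $z$ is smooth, its first derivatives are those of $w^+$, and
$$D^2z=D^2w^+-\frac{\epsilon^2}{8(\kappa-\kappa')\tau}\,\zeta\otimes\zeta\le D^2w^+-\zeta\otimes\zeta .$$
Hence $z_t+H\le-(\kappa'+\eta)+(\kappa'+\eta)=0$, and $w^+$ is an upper barrier. At $x_0$ and at the midpoint of $\Delta'$ we conclude that
$$\underline w\le g+\tau(\kappa'+\eta)<g+\tau(\kappa-\eta)\le\overline w\qquad(0<\tau\le\tau_0).\quad∎$$

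## 3. The value in pathwise strategies.

We recall the game of [6, Section 3]. Let $\Omega_t$ be the Wiener space over $[t,T]$. Let $U_t,V_t$ be the sets of measurable paths in $U$ and $V$, with the $L^1$ distance.

A strategy of Player I is a Borel map $\alpha:\Omega_t\times V_t\to U_t$ with some delay $\delta>0$. This means that, outside a fixed null set of Brownian paths, inputs which agree on $[t,s]$ give outputs which agree on $[t,s+\delta]$. Strategies $\beta$ of Player II are defined in the same way. Each player chooses, for each of his or her types, a finitely supported law on strategies. We denote these families by $\hat\alpha=(\bar\alpha_i)$ and $\hat\beta=(\bar\beta_j)$. The lower value is
$$\mathbf V^-(t,x,p,q)=\sup_{\hat\beta}\inf_{\hat\alpha}\sum_{i,j}p_iq_j\,E\big[g_{ij}(X_T^{t,x,\bar\alpha_i,\bar\beta_j})\big],$$
and the upper value $\mathbf V^+\ge\mathbf V^-$ is obtained by exchanging $\sup$ and $\inf$. Let $\mathcal U_d(t)$ be the set of controls of Player I which are adapted with some positive delay.

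We use four facts from [5, 6]. None of them depends on the comparison principle of [5].

**(F1)** A pair $(\alpha,\beta)$ determines a unique pair of controls, adapted with delay, such that $u=\alpha(v)$ and $v=\beta(u)$ [6, Lemma 2.2]. These controls do not depend on $x$.

**(F2)** Given $(t,x)$ and $v_0\in V$, there is a measurable nonanticipative map $F$ such that $F(u(\omega),\omega)=X^{t,x,u,v_0}(\omega)$ a.s., for every $u\in\mathcal U_d(t)$ [6, Lemma 2.3]. Its proof there rests on Nutz's construction [13], which uses medial limits.

**(F3)** $\mathbf V^+$ and $\mathbf V^-$ belong to $\mathcal C$ ([5, Lemma 2.2 and Proposition 2.1], as corrected in [6]).

**(F4)** Let $\Gamma_i(t,x,q,\hat\beta)=\inf_\alpha\sum_jq_jE[g_{ij}(X_T^{t,x,\alpha,\bar\beta_j})]$. Then [5, Lemma 3.1]
$$m_{\hat p}\mathbf V^-(t,x,q)=\sup_{\hat\beta}\min_i\{\Gamma_i(t,x,q,\hat\beta)-\hat p_i\}.$$
This is the minimax theorem, since $\Gamma_i$ is concave in $\hat\beta$. By (F1), $\Gamma_i$ is Lipschitz in $x$ uniformly in $\hat\beta$.

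We strengthen Definition 2.1 by letting the dual variable depend affinely on the state.

**Definition 3.1.** *A dual supersolution $w$ is strong if it has the following property. Let $\bar t\in(0,T)$, let $\bar x,\bar p,\bar q,\hat p$ be given, and let $B\in\mathbb R^{I\times N}$ and $\varphi\in C^2$. Assume that*
$$w(t,x,p,\bar q)\ge\varphi(t,x)+\langle p-\bar p,\ \hat p+B(x-\bar x)\rangle \tag{6}$$
*for all $p\in\Delta(I)$ and all $(t,x)$ near $(\bar t,\bar x)$. Assume also that, at $(\bar t,\bar x)$, equality holds if and only if $p=\bar p$. Then $\varphi_t+H(\bar x,D\varphi,D^2\varphi)\le0$ at $(\bar t,\bar x)$.*

*Strong dual subsolutions are defined by symmetry, and a strong dual solution is both.*

A pathwise player knows the state and both controls, so she can separate the noise from the drift. This gives a dynamic programming inequality with a moving dual variable.

**Proposition 3.2.** *Let $t_0<t_1<T$, $x_0\in\mathbb R^N$, $v_0\in V$ and $B\in\mathbb R^{I\times N}$. For $u\in\mathcal U_d(t_0)$, write $X^u=X^{t_0,x_0,u,v_0}$ and*
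$$M^u_s=B\Big(X^u_s-x_0-\int_{t_0}^sf(X^u_r,u_r,v_0)\,dr\Big).$$
*Then, for all $\hat p$ and $q$,*
$$m_{\hat p}\mathbf V^-(t_0,x_0,q)\ge\inf_{u\in\mathcal U_d(t_0)}E\big[m_{\hat p+M^u_{t_1}}\mathbf V^-(t_1,X^u_{t_1},q)\big].$$

*Proof.* The function $\psi(x,\hat p')=m_{\hat p'}\mathbf V^-(t_1,x,q)$ is Lipschitz. By (F2), $Y^u=(X^u,\hat p+M^u)$ is a measurable nonanticipative function of $(\omega,u)$. Its drift and diffusion coefficients are bounded uniformly in $u$.

Given $\epsilon>0$, we can therefore find $\delta\in(0,t_1-t_0)$, a finite Borel partition $(O_k)$ of $\mathbb R^{N+I}$ and points $y_k=(x_k,\hat p^k)$ such that
$$E|Y^u_{t_1}-y_\kappa|\le\epsilon\quad\text{for all }u,$$
where $\kappa$ is the index for which $Y^u_{t_1-\delta}\in O_\kappa$. By (F4), choose $\hat\beta^k$ with
$$\Gamma_i(t_1,x_k,q,\hat\beta^k)\ge\psi(y_k)+\hat p^k_i-\epsilon\quad\text{for all }i.$$

Define $\hat\beta$ as follows. Player II, of type $j$, draws in advance one strategy from each law $\bar\beta_j^k$, independently. She plays $v_0$ until $t_1$. She then applies the strategy with index $\kappa$ to the Brownian increments and to the control of Player I after $t_1$. This is a finitely supported law on pathwise strategies with delay.

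Fix $i$ and a strategy $\alpha$. Before $t_1$, Player I uses $u=\alpha(\cdot,v_0)$, whatever $j$ and the draws are. For almost every Brownian path on $[t_0,t_1]$, the continuation of $\alpha$ is a strategy starting at $t_1$. Conditioning on that path, as in [6, proof of Proposition 2.5], we get
$$\begin{aligned}\sum_jq_jE\big[g_{ij}(X_T^{t_0,x_0,\alpha,\bar\beta_j})\big]&\ge E\big[\Gamma_i(t_1,X^u_{t_1},q,\hat\beta^\kappa)\big]\\&\ge E\big[\psi(Y^u_{t_1})+\hat p_i+(M^u_{t_1})_i\big]-C\epsilon .\end{aligned}$$
Now $M^u=B\int\sigma\,dW$ has mean zero for every $u$. We conclude by (F4). ∎

**Proposition 3.3.** *$\mathbf V^-$ is a strong dual supersolution, and $\mathbf V^+$ is a strong dual subsolution.*

*Proof.* By symmetry we treat $w=\mathbf V^-$. Take data as in Definition 3.1. Replace $\varphi$ by $\theta\varphi-(1-\theta)C\langle x\rangle$, with a suitable cut-off $\theta$ and $C$ large. Then (6) holds everywhere, and $\varphi$ has bounded first and second derivatives.

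Fix $v_0$, and apply Proposition 3.2 from $(\bar t,\bar x)$ to time $\bar t+h$. Write $X,M$ for the values of $X^u,M^u$ at that time. If $p_h$ is a minimizer in the definition of $m_{\hat p+M}w(\bar t+h,X,\bar q)$, then (6) gives
$$m_{\hat p+M}w(\bar t+h,X,\bar q)\ge\varphi(\bar t+h,X)-\langle\bar p,\hat p+M\rangle+\langle p_h-\bar p,\ B(X-\bar x)-M\rangle. \tag{7}$$
We have $|B(X-\bar x)-M|\le Ch$. Since $\bar p$ is the only minimizer at $(\bar t,\bar x,\hat p)$, compactness gives a bounded modulus $\varpi$ such that
$$|p_h-\bar p|\le\varpi(h+|X-\bar x|+|M|).$$
So the last term of (7) is $o(h)$ in mean, uniformly in $u$.

Since $E[M]=0$ and $m_{\hat p}w(\bar t,\bar x,\bar q)=\varphi(\bar t,\bar x)-\langle\bar p,\hat p\rangle$, we obtain
$$\varphi(\bar t,\bar x)\ge\inf_uE[\varphi(\bar t+h,X)]-o(h).$$
By Itô's formula, at $(\bar t,\bar x)$,
$$\varphi_t+\min_{u\in U}\Big\{\langle f(\bar x,u,v_0),D\varphi\rangle+\tfrac12\operatorname{tr}\big(\sigma\sigma^*(\bar x,u,v_0)D^2\varphi\big)\Big\}\le0 .$$
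Maximizing over $v_0$ gives the required inequality.

When $B=0$, the last term of (7) vanishes, so the minimizer need not be unique. This case shows that $w$ is a dual supersolution. ∎

**Proposition 3.4.** *If $w_1$ is a strong dual subsolution and $w_2$ is a strong dual supersolution, then $w_1\le w_2$.*

*Proof.* *Step 1.* Let $\bar p$ lie in the relative interior of a face $\Delta'$, and let $\bar t\in(0,T)$. Consider a second order subjet of $w_2(\cdot,\cdot,\cdot,\bar q)$ at $(\bar t,\bar x,\bar p)$, with $p$ restricted to $\Delta'$. Denote its gradient by $(a,\xi,\hat p)$ and its matrix by $Y$. We claim that
$$Y_{pp}>0\quad\Longrightarrow\quad a+H(\bar x,\xi,Y_{xx})\le0. \tag{8}$$
The assumption on $Y_{pp}$ is void when $\Delta'$ is a vertex.

For small $\eta>0$ and large $C_\eta$, set $B=Y_{px}$ and
$$\begin{aligned}\varphi(t,x)={}&w_2(\bar t,\bar x,\bar p,\bar q)+a(t-\bar t)-C_\eta(t-\bar t)^2\\&+\langle\xi,x-\bar x\rangle+\tfrac12\langle(Y_{xx}-\eta\,\mathrm{Id})(x-\bar x),x-\bar x\rangle .\end{aligned}$$
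For $p\in\Delta'$, inequality (6) holds near $(\bar t,\bar x,\bar p)$, even with $\eta|p-\bar p|^2$ added on the right. By convexity it is strict at $(\bar t,\bar x)$ for all $p\in\Delta'\setminus\{\bar p\}$. By compactness it then holds for all $p\in\Delta'$ when $(t,x)$ is near $(\bar t,\bar x)$.

Now make the coordinates of $\hat p$ outside $\Delta'$ very negative. Since $w_2$ is Lipschitz in $p$, (6) extends to $\Delta(I)$, and it is strict outside $\Delta'$. Definition 3.1 applies, and $\eta\to0$ gives (8).

The implication (8) passes to limits of subjets, since $Y_{pp}>0$ is an open condition. The symmetric statement holds for superjets of $w_1$ whose $qq$ block is negative definite. These are the inequalities of the obstacle problem of [3].

*Step 2.* Suppose that $\sup(w_1-w_2)>0$. Choose a minimal product of faces $\Delta'\times\Delta''$ on which this remains true, so that $w_1\le w_2$ on its relative boundary. On this product, write $z=(t,x,p,q)$ and
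$$\chi(z)=\lambda/t+\mu\langle x\rangle+\lambda(2-|p|^2-|q|^2)\ge0 .$$
Fix $\lambda>0$ such that $\sup(w_1-w_2-\chi)>0$ for all small $\mu>0$. Let $(z,z')$ maximize
$$w_1(z)-\chi(z)-w_2(z')-|z-z'|^2/(2\epsilon).$$
As $\epsilon\to0$, we have $|z-z'|^2/\epsilon\to0$, and $w_1>w_2$ at every limit point. So $z$ and $z'$ are relatively interior points for small $\epsilon$.

By [7, Theorem 3.2], there are symmetric matrices $X,Y$ such that
$$\Big(\frac{z-z'}\epsilon+D\chi,\ X+D^2\chi\Big)\quad\text{and}\quad\Big(\frac{z-z'}\epsilon,\ Y\Big)$$
are limits of superjets of $w_1$ at $z$ and of subjets of $w_2$ at $z'$, respectively, and
$$\langle Xb,b\rangle-\langle Yb',b'\rangle\le3|b-b'|^2/\epsilon\quad\text{for all }b,b'. \tag{9}$$
In particular $X\le Y$. Convexity of $w_1$ in $p$ gives $X_{pp}\ge2\lambda$, hence $Y_{pp}\ge2\lambda$. Concavity of $w_2$ in $q$ gives $Y_{qq}\le0$, hence $(X+D^2\chi)_{qq}\le-2\lambda$.

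Step 1 therefore applies to both functions. With $\xi=(x-x')/\epsilon$, subtracting the two inequalities and using (9) gives
$$\lambda/T^2\le H(x,\xi,X_{xx})-H(x',\xi,Y_{xx})+C\mu\le C|x-x'|^2/\epsilon+C\mu .$$
Letting $\epsilon\to0$ and then $\mu\to0$, we reach a contradiction. ∎

We can now place the value among the dual solutions.

**Theorem 3.5.** *Under the assumptions of Section 2, the game in pathwise strategies has a value $\mathbf V$, which is the unique strong dual solution.*

*(a) If $J=1$, then $\mathbf V=\overline w$. If $I=1$, then $\mathbf V=\underline w$.*

*(b) Assume that $\sigma\sigma^*$ is everywhere positive definite. Then $\mathbf V=\underline w$ if and only if all the differences $g_{ij}-g_{kj}$ are constant. Likewise, $\mathbf V=\overline w$ if and only if all the differences $g_{ij}-g_{il}$ are constant.*

*Proof.* Propositions 3.3 and 3.4 give $\mathbf V^+\le\mathbf V^-$, and the first assertion follows.

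(a) When $J=1$, every dual subsolution is strong. So $\overline w\le\mathbf V$ by Proposition 3.4, and equality holds because $\mathbf V$ is a dual solution. The case $I=1$ is symmetric.

(b) At a point $x_0$ where the costs are differentiable, $E[g_{ij}(X_T)]=g_{ij}(x_0)+o(\sqrt{T-t})$ uniformly in the controls. Hence $\mathbf V=g+o(\sqrt{T-t})$ there. If some $g_{ij}-g_{kj}$ is not constant, (4) shows that $\mathbf V\ne\underline w$, as in the proof of Theorem 2.5.

Conversely, let $g_{ij}=g_{1j}+c_{ij}$ and $c(p,q)=\sum p_iq_jc_{ij}$. The type of Player I then serves only as a randomizing device. So $\mathbf V=\mathbf V_0+c$, where $\mathbf V_0$ is the value for $I=1$ and the costs $g_{1j}$. The function $\min_p(\underline w-c)$ is a dual supersolution for that game, as one sees by taking $\hat p_i=\sum_jc_{ij}q_j$. By (a) and Proposition 2.2 it lies above $\mathbf V_0$. Thus $\underline w\ge\mathbf V$, and equality follows. The last statement is symmetric. ∎

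Beyond the changes made in [6], the paper [5] should therefore be amended as follows.

1. The uniqueness of dual solutions, and with it the comparison principle of its Section 4, fails for some costs whenever $IJ\ge2$ and $H$ depends on the Hessian. Definition 3.1 and Proposition 3.4 above take their place.

2. Its Proposition 3.1 and Corollary 3.1 keep the dual variable fixed, which does not suffice to identify the value. They have to be supplemented by Propositions 3.2 and 3.3 above.

3. The existence of the value stands, for pathwise strategies and in the setting considered here. When only Player I is informed, it is enough to replace "the unique dual solution" by "the largest dual solution".

Running costs and time-dependent coefficients, which [5] also allows, are not treated in this note.
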